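# Rank estimation for integrated diffusion processes: recovering both coefficients up to an affine map from high-frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ranks of a sampled scalar diffusion say nothing about its marginal distribution. We show that the ranks of the increments of an *integrated* diffusion behave differently. Suppose that the diffusion is stationary and positive recurrent, with $C^2$ coefficients and $\sigma>0$, and that the sampling step is $\Delta=n^{-\gamma}$, $1/2<\gamma<1$. Then the ranks recover the drift function, the diffusion function and the sampled values in a compact range, up to one affine change of the state variable. Explicit rank estimators of the normalized diffusion function and state are asymptotically normal at rate $\sqrt{n\Delta}$. The drift is estimated at the usual nonparametric rate. Under additional boundedness conditions on the coefficients, we find the exact efficiency bound for the first two problems when the increments are recorded through an unknown increasing function. It equals $50(5+3\sqrt3)$ times an integral against the scale measure, and rank estimators come arbitrarily close to it.

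**Keywords:** Integrated diffusion process, rank estimation, robust estimation, unknown transformation, efficiency bound.

**2020 MSC:** 62M05, 62G35, 62G20.

## 1. Introduction

Let $Y_t=\int_0^tX_s\,ds$, where $X$ is a stationary scalar diffusion,
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t. \tag{1.1}$$
Sampling $Y$ with step $\Delta$ up to time $T=n\Delta$ amounts to observing the local averages
$$\tilde X_{i\Delta}=\frac{Y_{i\Delta}-Y_{(i-1)\Delta}}{\Delta},\qquad i=1,\dots,n. \tag{1.2}$$

Parametric inference from such data was developed in [3, 7, 8], and nonparametric inference in [2, 12]. Gloter and Gobet [9] proved that, on a fixed time interval, averages and point values carry the same asymptotic information about a parameter of $\sigma$. Wang and Tang [15] proposed local M-estimators of $\mu$ and $\sigma^2$ for the sake of robustness. All these methods use the numerical values in (1.2).

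The estimators of [15] suggest a further step. Their drift response $(\tilde X_{(i+1)\Delta}-\tilde X_{i\Delta})/\Delta$ has order $\Delta^{-1/2}$. Huber's score with a fixed threshold is therefore almost always saturated, and it records little more than which of two consecutive averages is larger. We ask: **how much of $\mu$ and $\sigma$ can be recovered from the order of the averages alone?** An estimator that uses only this order is unaffected if the instrument reports $g(\tilde X_{i\Delta})$ for an unknown increasing function $g$.

For point observations the answer is known. A smooth increasing function of a diffusion is another diffusion with the same ranks, so neither $\sigma$ nor the marginal law can be identified. Bu, Hadri and Kristensen [1] characterize this ambiguity and remove it by parametric restrictions. Since averages approach point values as $\Delta\to0$, one might expect the same answer here.

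We show that only the unavoidable affine ambiguity remains, for positive recurrent diffusions with smooth coefficients when $T\to\infty$ and $n\Delta^2\to0$ at polynomial rates. Averaging does not commute with nonlinear maps. The discrepancy in one observation has relative order $\sqrt\Delta$, so it accumulates as the effect of a drift does. We extract it through a local skewness of the ranks. Under global boundedness conditions we also compute exactly how much information it contains.

The closest earlier work is [1] and [9], and our lower bound borrows from [9] the device of revealing the diffusion at the ends of blocks. Blind removal of a nonlinearity has been studied in other models: Farid [4] uses third-order statistics to estimate the gamma correction of an image, and Taleb, Solé and Jutten [14] invert a distorted linear filter with independent inputs. We know of no earlier result on the ranks of (1.2).

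Section 2 defines the estimators and states the results. Section 3 gives examples, and Section 4 contains the lemmas and proofs.

## 2. Rank Estimators and Asymptotic Results

### 2.1. Rank estimators

Fix two levels $x_0<x$, known only through their positions among the data, or through their readings $g(x_0)$ and $g(x)$. An affine change of $X$ can be absorbed in $g$. The targets are therefore
$$\frac{\sigma(x)}{\sigma(x_0)},\qquad d(x)=\frac{x-x_0}{\sigma(x_0)},\qquad \frac{\mu(x)}{\sigma(x_0)} .$$
Together they describe the diffusion $(X-x_0)/\sigma(x_0)$.

Let $f'=\sigma\circ f$ and $Z=f^{-1}(X)$. Then
$$dZ_t=b(Z_t)\,dt+dB_t,\qquad b=\Big(\frac\mu\sigma-\frac{\sigma'}2\Big)\circ f,\qquad \kappa:=\frac{f''}{f'}=\sigma'\circ f. \tag{2.1}$$
Put $W_t=B_{t\Delta}/\sqrt\Delta$, $G_j=\int_{j-1}^jW_t\,dt$ and $S_j=\int_{j-1}^j(W_t-G_j)^2dt$. The variables $V_j=f^{-1}(\tilde X_{j\Delta})$ have the same ranks as the data. Given $Z_0=z$, they satisfy
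$$V_j=z+\sqrt\Delta\,G_j+\Delta\big\{(j-\tfrac12)b(z)+\tfrac12\kappa(z)S_j\big\}+\cdots \tag{2.2}$$
(Lemma 4.2). We need a statistic that responds to $S_j$, but neither to a linear trend nor to a quadratic change of coordinates.

Let $\Phi(y_1,\dots,y_L)$ be a homogeneous cubic polynomial in the second differences $D_j=y_{j-1}-2y_j+y_{j+1}$. Call $\Phi$ *admissible* if
$$\mathsf S(\Phi):=\tfrac12E\sum_jS_j\,\partial_j\Phi(G)=1,\qquad \mathsf Q(\Phi):=E\sum_jG_j^2\,\partial_j\Phi(G)=0. \tag{2.3}$$
An example with $L=4$ is given in Section 3. For a translation-invariant function $\Psi$, let $\tau^2(\Psi)$ be the sum over all lags of the autocovariances of the stationary sequence $\Psi(G_{i+1},\dots,G_{i+L})$.

Take a pilot sample of size $n_0=\lfloor n/\log n\rfloor$ and set
$$F_n(y)=\frac1{n_0}\sum_{j\le n_0}1\{\tilde X_{j\Delta}\le y\},\qquad U_i=F_n(\tilde X_{i\Delta}),\qquad k(y)=\lceil F_n(y)/h\rceil,$$
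where $h$ is a bin width. The main sample consists of the indices $2n_0<i\le n-L$. Let $\langle\cdot\rangle_k$ denote the average over those with $(k-1)h<U_i\le kh$. For a fixed admissible $\Phi$, define
$$\hat A_k=\Big\langle\frac{3(U_{i+2}-U_{i+1})^2}{2\Delta}\Big\rangle_k^{1/2},\qquad \hat\kappa_k=\frac{\langle\Phi(U_{i+1},\dots,U_{i+L})\rangle_k}{\Delta^2\hat A_k^3},$$
$$\hat b_k=\sqrt{\frac{\pi}{3\Delta}}\,\big\langle\operatorname{sgn}(\tilde X_{(i+2)\Delta}-\tilde X_{(i+1)\Delta})\big\rangle_k .$$
Undefined ratios are set to zero. The first statistic is the estimator of [12], with its factor $3/2$, applied to ranks. Our estimators are
$$\hat\sigma_k=\exp\sum_{k(x_0)<j\le k}\frac{h\hat\kappa_j}{\hat A_j},\qquad \hat\sigma(x)=\hat\sigma_{k(x)},\qquad \hat d(x)=\sum_{k(x_0)<k\le k(x)}\frac{h\hat\sigma_k}{\hat A_k}, \tag{2.4}$$
$$\hat\mu(x)=\hat\sigma(x)\sum_k\Big(\hat b_k+\frac{\hat\kappa_k}2\Big)\int_{(k-1)h}^{kh}\frac1HK\Big(\frac{u-F_n(x)}H\Big)du, \tag{2.5}$$
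with a kernel $K$ and a bandwidth $H$. They depend only on the order of $x_0,x,\tilde X_\Delta,\dots,\tilde X_{n\Delta}$.

### 2.2. Assumptions and Asymptotic Results

**(A1).** On the open state interval, $\sigma>0$ and $\mu,\sigma\in C^\beta$ for an integer $\beta\ge2$. The scale function is unbounded at both ends, the speed measure is finite, and $X$ is stationary with density $p$.

**(A2).** For some $\epsilon>0$, $\ n^\epsilon\max\{\sqrt\Delta,1/T\}\le h\le n^{-\epsilon}T^{-1/2}$.

**(A3).** $K$ is Lipschitz and supported in $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<\beta$. Also $H=T^{-\nu}$ with $1/(2\beta+1)\le\nu<1/2$.

**(A4).** The state space of $Z$ is $\mathbb R$, $b\in C^2$, and $\kappa,b',b''$ are bounded.

**Remark 2.1.** Condition (A2) can be met whenever $\Delta=n^{-\gamma}$ with $1/2<\gamma<1$. Condition (A4) is used only for the lower bound. No moment condition or mixing rate is needed for the estimators.

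Put
$$\Sigma_1=\int_{x_0}^x\frac{dy}{\sigma^2(y)p(y)},\qquad \Sigma_2=\int_{x_0}^x\frac{(x-y)^2}{\sigma^2(x_0)}\,\frac{dy}{\sigma^2(y)p(y)},\qquad \tau_*^2=50(5+3\sqrt3).$$
The function $1/(\sigma^2p)$ is a scale density of $X$.

**Theorem 2.2.** *Assume (A1) and (A2).*

*(i) For each compact subinterval of the state space there is $C$ such that, with probability tending to one, simultaneously for all $x_0<x$ in that subinterval,*
$$\Big|\log\hat\sigma(x)-\log\frac{\sigma(x)}{\sigma(x_0)}\Big|+|\hat d(x)-d(x)|\le\frac{(\log n)^C}{\sqrt T}.$$

*(ii) For fixed $x_0<x$,*
$$\sqrt T\Big(\log\hat\sigma(x)-\log\frac{\sigma(x)}{\sigma(x_0)}\Big)\xrightarrow{D}N\big(0,\tau^2(\Phi)\Sigma_1\big),$$
$$\sqrt T\big(\hat d(x)-d(x)\big)\xrightarrow{D}N\big(0,\tau^2(\Phi)\Sigma_2\big).$$

**Remark 2.3.** In (i), $x_0$ and $x$ may be observations. Thus the ranks alone reconstruct all observations in a compact range, up to one affine map.

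**Theorem 2.4.** *Assume (A1)–(A3). Then*
$$\hat\mu(x)-\frac{\mu(x)}{\sigma(x_0)}=O_P\big(H^\beta+(TH)^{-1/2}\big),$$
*which is $O_P(T^{-\beta/(2\beta+1)})$ for $\nu=1/(2\beta+1)$. If $\nu>1/(2\beta+1)$, then*
$$\sqrt{TH}\Big(\hat\mu(x)-\frac{\mu(x)}{\sigma(x_0)}\Big)\xrightarrow{D}N\Big(0,\ \frac{\sigma^2(x)}{\sigma^2(x_0)}\,\tau^2\big(\tfrac12\Phi+\Phi'\big)\int K^2\Big),$$
*where $\Phi'(y)=\sqrt{\pi/3}\,\operatorname{sgn}(y_2-y_1)$.*

For the lower bound, let $z_*=f^{-1}(x_0)$ and $z^*=f^{-1}(x)$. For $v\in C_c^\infty(\mathbb R)$ and $|\theta|\le1$, set
$$\Upsilon(z)=\int_{z_*}^zv,\qquad f_\theta(z)=x_0+\int_{z_*}^zf'e^{\theta\Upsilon}.$$
The diffusion $f_\theta(Z)$ again satisfies (A1), and (A4) if $X$ does. Record its local averages through $g\circ f\circ f_\theta^{-1}$. The readings $g(x_0),g(x)$ then designate the levels $f_\theta(z_*),f_\theta(z^*)$, and the two targets of Theorem 2.2 become
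$$\psi_1(\theta)=\log\frac{f_\theta'(z^*)}{f_\theta'(z_*)},\qquad \psi_2(\theta)=\frac{f_\theta(z^*)-f_\theta(z_*)}{f_\theta'(z_*)}.$$

An estimator $\hat\psi$ is now any measurable function of the readings, not necessarily of their ranks. It is *regular* for $\psi_m$ if, for every $v$, the law of $\sqrt T(\hat\psi-\psi_m(\theta))$ under $\theta=t/\sqrt T$ has a limit that does not depend on $t$.

**Theorem 2.5.** *Assume (A1), (A2) and (A4), and let $m\in\{1,2\}$.*

*(i) We have*
$$\sup_v\lim_{c\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\psi}\sup_{|\theta|\le c/\sqrt T}T\,E_\theta\big(\hat\psi-\psi_m(\theta)\big)^2\ge\tau_*^2\Sigma_m .$$

*(ii) The limit law of every regular estimator has variance at least $\tau_*^2\Sigma_m$.*

*(iii) The estimators $\log\hat\sigma(x)$ and $\hat d(x)$ are regular, and $\inf\tau^2(\Phi)=\tau_*^2$ over admissible $\Phi$.*

*Hence $\tau_*^2\Sigma_m$ is the infimum of the asymptotic variances of regular estimators, and it is unchanged if only rank estimators are allowed.*

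## 3. Examples

**Example 3.1.** Four consecutive ranks suffice. Take
$$\Phi=10\,(y_1-2y_2+y_3)^3-\tfrac{25}4\,(y_1-y_2-y_3+y_4)^3. \tag{3.1}$$
By Lemma 4.1, the first cube has $(\mathsf S,\mathsf Q)=(\frac1{10},-5)$ and the second has $(0,-8)$. So $\Phi$ is admissible.

The autocovariances of $D_j(G)$ at lags $0,1,2$ are $1,-\frac13,-\frac16$, and they vanish at larger lags. This gives
$$\tau^2(\Phi)=6\Big(100\cdot\frac{11}{12}-125\cdot\frac13+\frac{625}{16}\cdot\frac{16}9\Big)=\frac{2150}3 .$$
Since $\tau_*^2\approx509.8$, the efficiency of (3.1) is about 71%. The size of $\tau_*^2$ also shows that any method needs a long record.

**Example 3.2.** Let $dZ_t=-Z_t\,dt+dB_t$. Point samples of the Gaussian process $Z$ and of the log-normal processes $e^{cZ}$, $c>0$, have identical ranks. For these processes $\kappa\equiv0$ and $\kappa\equiv c$ respectively, so the ranks of their local averages distinguish them all. They satisfy (A1) and (A4), and $\Sigma_1=\sqrt\pi\int_{z_*}^{z^*}e^{z^2}dz$.

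The model $dX_t=-10X_t\,dt+\sqrt{0.1+0.1X_t^2}\,dB_t$ simulated in [15] also satisfies (A1) and (A4). There $b$ and $\kappa$ are multiples of $\tanh(\sqrt{0.1}\,z)$.

## 4. Lemmas and Proofs

Write $\eta=\sqrt\Delta$, $s=\sqrt{\eta/T}$ and $r_n=h+T^{-1}h^{-1/2}$. By (A2),
$$\eta^2\le s\le h,\qquad \sqrt{h/T}\le h,\qquad r_n\le2n^{-\epsilon/2}T^{-1/2}. \tag{4.1}$$
The invariant density of $Z$ is $q=(\sigma p)\circ f$, and $q'=2bq$. Let $F$ be its distribution function and $(\mathcal F_t)$ the filtration of $Z$.

We work on a compact interval $\mathcal K$ of the state space of $Z$, enlarged slightly when necessary. The symbol $O_*(r)$ denotes a quantity bounded by $C(\log n)^Cr$, uniformly over the points, intervals and indices involved. An event is *negligible* if its probability is smaller than every power of $1/n$. Polynomially many such events can be discarded together. Lemmas 4.2–4.7 assume (A1) and (A2).

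**Lemma 4.1.** *Let $c\cdot y$, $c'\cdot y$, $c''\cdot y$ be linear combinations of second differences. Put $\gamma_j=\operatorname{Cov}(G_j,c\cdot G)$, and define $\gamma',\gamma''$ likewise. The product of the three forms has*
$$\mathsf S=-\frac1{60}\sum_jc_jc_j'c_j'',\qquad \mathsf Q=2\sum_j\big(c_j\gamma_j'\gamma_j''+c_j'\gamma_j\gamma_j''+c_j''\gamma_j\gamma_j'\big). \tag{4.2}$$
*Moreover, there are admissible forms $\Phi_k$ with $\tau^2(\Phi_k)\to\tau_*^2$.*

*Proof.* By polarization we may take $c=c'=c''$. We have $\sum c_j=\sum jc_j=0$, $EG_j^2=j-\frac23$ and $ES_j=\frac16$. Wick's formula gives $\mathsf Q=6\sum c_j\gamma_j^2$ and $\mathsf S=3\sum c_jv_j$. Here $v_j$ is the variance of $t\mapsto\operatorname{Cov}(W_t,c\cdot G)$ under the uniform law on $[j-1,j]$.

The derivative of this function is piecewise linear. Its node values $\alpha_j$ satisfy $\alpha_0=\alpha_L=0$ and $\delta_j:=\alpha_j-\alpha_{j-1}=-c_j$. With $\bar\alpha_j=(\alpha_{j-1}+\alpha_j)/2$, we have $v_j=\bar\alpha_j^2/12+c_j^2/720$. The identity
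$$\delta_j\bar\alpha_j^2=\tfrac13(\alpha_j^3-\alpha_{j-1}^3)-\tfrac1{12}\delta_j^3 \tag{4.3}$$
now gives (4.2).

If $c\cdot y=\sum a_jD_j$, then $\gamma_j=-(a_{j-1}+4a_j+a_{j+1})/6$. In particular, the indices may be shifted freely. The first-chaos part of our cubic forms is a combination of the $D_j(G)$, whose sums telescope. So only the third chaos contributes to $\tau^2$.

Let $\lambda=\sqrt3-2$ and $P_j=\sqrt3\,(2\lambda^{|j|}-\lambda^{|j-1|}-\lambda^{|j+1|})$. Then $P_0=6\sqrt3-6$, and $P_j=6\sqrt3\,\lambda^{|j|}$ for $j\ne0$. Hence
$$\sum_jP_j^3=216(3\sqrt3-5)=21600/\tau_*^2. \tag{4.4}$$

Consider $\Psi_k=(\sum_{|j|\le k}\lambda^{|j|}D_j)^3$. Since $\lambda^2+4\lambda+1=0$, its coefficients satisfy $c\to-P/\sqrt3$ and $\gamma\to-1_{\{0\}}/\sqrt3$ in $\ell^1$. Thus $\mathsf Q(\Psi_k)$ is bounded, and
$$\mathsf S(\Psi_k)\to\frac{\sum P_j^3}{180\sqrt3},\qquad \tau^2(\Psi_k)\to6\sum(P_j/3)^3 .$$
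Therefore $\tau^2(\Psi_k)/\mathsf S(\Psi_k)^2\to\tau_*^2$.

To cancel $\mathsf Q$, use $\Omega_k=k^{-1}D_0^2\,(y_{-k}-2y_0+y_k)$. By (4.2), $\mathsf Q(\Omega_k)\to-4$ and $\mathsf S(\Omega_k)\to0$. Its third-chaos autocovariances are $O(1/k)$ and vanish beyond lag 2, so $\tau(\Omega_k)\to0$. Since $\tau$ is a seminorm, we obtain $\Phi_k$ by normalizing $\Psi_k-\{\mathsf Q(\Psi_k)/\mathsf Q(\Omega_k)\}\Omega_k$. □

**Lemma 4.2.** *(i) It is negligible that, during $[0,(L+1)\Delta]$, the path of $Z$ both visits $\mathcal K$ and has oscillation larger than $\eta\log n$.*

*(ii) Start $Z$ at $z\in\mathcal K$ and put $\xi_j=(V_j-z)/\eta$ for $j\le L$. Outside a negligible event,*
$$\xi_j=G_j+\eta\{(j-\tfrac12)b(z)+\tfrac12\kappa(z)S_j\}+O_*(\eta^2).$$

*(iii) Uniformly over measurable $\psi$ with $|\psi|\le1$, we have $E_z\psi(\xi)=E\psi(G)+O_*(\eta)$. Also $E_z\Phi'(\xi)=\eta b(z)+O_*(\eta^2)$.*

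*Proof.* (i) After the first visit to $\mathcal K$, use the Gaussian tail bound and the local boundedness of $b$. Before the last visit, use the same argument and the reversibility of the stationary process.

(ii) Put $\omega(t)=(Z_{t\Delta}-z)/\eta$, so that $\xi_j=\eta^{-1}\{f^{-1}(\int_{j-1}^jf(z+\eta\omega))-z\}$. When $\|\omega\|_\infty=O_*(1)$, Taylor's formula gives
$$\xi_j=G_j(\omega)+\tfrac12\eta\kappa(z)S_j(\omega)+O_*(\eta^2).$$
The corresponding expansion holds for first derivatives in bounded directions. Now insert $\omega(t)=W_t+\eta b(z)t+O_*(\eta^2)$.

(iii) On these paths, the law of $\omega$ has density
$$\mathcal E=\exp\Big\{\int_z^{z+\eta\omega(L)}b-\frac\Delta2\int_0^L(b^2+b')(z+\eta\omega)\,dt\Big\}=1+\eta b(z)\omega(L)+O_*(\eta^2) \tag{4.5}$$
with respect to Wiener measure. Under Wiener measure, split $\omega$ into its linear regression on $G$ and an independent residual. Fix a residual of norm at most $\log n$.

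On the ball of radius $\log n$, the map $G\mapsto\xi$ is $C^1$-close to the identity, so it is a diffeomorphism onto its image. Changing variables and averaging over the residual gives
$$E_z\psi(\xi)=E\psi(G)+\eta E[\psi(G)\Gamma_z(G)]+O_*(\eta^2),$$
where $\Gamma_z$ is a polynomial with bounded coefficients. For smooth $\psi$, integration by parts identifies
$$E[\psi\Gamma_z]=E\sum_j\partial_j\psi(G)\{(j-\tfrac12)b(z)+\tfrac12\kappa(z)S_j\}.$$

Approximate $\Phi'$ by smooth odd functions of $y_2-y_1$. Time reversal changes the signs of both $G_2-G_1$ and $S_2-S_1$, so the term in $\kappa$ vanishes. Since $G_2-G_1\sim N(0,\frac23)$, the other term tends to $b(z)$. □

Each $V_i$ lies in the range of $Z$ on its own cell. By Lemma 4.2 we may therefore truncate our statistics, which are polynomially bounded, to paths of oscillation at most $\eta\log n$. We do so without further mention.

**Lemma 4.3.** *Let $n_0\le N\le n$. For an interval $J\subset\mathcal K$ with $|J|\ge\eta$, put*
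$$\vartheta(J)=\frac{\sum_{i<N}1_J(Z_{i\Delta})}{N\int_Jq}.$$
*Let $\chi$ be a functional of $(Z_t)_{0\le t\le(L+1)\Delta}$ with $|\chi|\le1$ that vanishes unless $Z_0\in J$. Let $\chi_i$ be its shift by $i\Delta$. Outside events that are negligible uniformly in $\chi$, $J$ and $J'$,*
$$\frac1N\sum_{i<N}\chi_i=\vartheta(J)E\chi+O_*\big(|J|^{3/2}T^{-1/2}\big), \tag{4.6}$$
$$\vartheta(J)-\vartheta(J')=O_*\big(\sqrt{|J'|/T}\big)\qquad(J\subset J'\subset\mathcal K). \tag{4.7}$$
*Also $\vartheta(\mathcal K)\to1$ in probability.*

*Proof.* Let $k_t(z,y)$ be the transition density with respect to $q(y)\,dy$. We first show that on $\mathcal K^2$, for all $t>0$,
$$k_t\le C(1+t^{-1/2}),\qquad |\partial_yk_t|\le C/t. \tag{4.8}$$
The generator $\mathcal L$ is self-adjoint on $L^2(q)$. For $u=e^{t\mathcal L}u_0$ with $\|u_0\|=1$, the spectral theorem gives $\|u\|\le1$, $\|u'\|\le Ct^{-1/2}$ and $\|\mathcal Lu\|\le C/t$.

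Apply the inequality $\sup_{\mathcal K}|w|^2\le C\|w\|_{L^2(\mathcal K)}\|w\|_{H^1(\mathcal K)}$ to $u$ and to $qu'$, noting that $(qu')'=2q\mathcal Lu$. On $\mathcal K$ this gives $|u|\le C(1+t^{-1/4})$, and $|u'|\le Ct^{-3/4}$ for $t\le1$.

For $t\ge1$, integrate $(qu')'$ from the left boundary to get $|u'|\le C/t$. The boundary term is zero because $\|u'\|<\infty$ while $\int1/q$ diverges there. By duality, $\|k_t(z,\cdot)\|\le C(1+t^{-1/4})$. Applying the preceding bounds at time $t/2$ to $u_0=k_{t/2}(z,\cdot)$ proves (4.8).

Subtracting a multiple of $1_J(Z_0)$, we may assume $E\chi=0$ and $|\chi|\le2$. For $z\in J$ and $i\ge1$, (4.8) gives $|E_z\chi_i|\le C|J|^2/(i\Delta)$. Hence $M_m=\sum_{i<m}\chi_i$, $m\le N$, satisfies
$$|E_zM_m|\le C|J|^2\Delta^{-1}\log n,\qquad E_z\sum_{i<N}1_J(Z_{i\Delta})\le CN|J|.$$
Both bounds extend to every $z$ by stopping at the first $i$ with $Z_{i\Delta}\in J$. Expand the square and condition the later terms on $\mathcal F_{(i+L+1)\Delta}$. This yields
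$$\sup_{z,m}E_zM_m^2\le\varsigma^2:=CN|J|^3\Delta^{-1}\log n ,$$
and we may assume $\varsigma\ge L$.

We finish with the John–Nirenberg argument, in the filtration $\mathcal F_{(m+L)\Delta}$. Given the past at any stopping time $\rho\le N$, the conditional mean of $|M_N-M_\rho|$ is at most $3\varsigma$. So the conditional probability that $M$ later moves by more than $12\varsigma$ is at most $1/2$. Iterating gives $P(|M_N|>k(12\varsigma+2))\le2^{-k}$. Taking $k=\lceil\log^2n\rceil$ proves (4.6).

If $|J'|\le2|J|$, then (4.7) is (4.6) applied on $J'$ to $1_J(Z_0)$. The general case follows by repeated doubling. Finally, $\vartheta(\mathcal K)$ has mean one, and its variance tends to zero because $Z$ is mixing and $N\Delta\to\infty$. □

**Lemma 4.4.** *Let $R=F_n\circ f$. There are a pilot-measurable function $A$ and a variable $\vartheta_0\to1$ in probability such that, with probability tending to one, for all $z,z'\in\mathcal K$ and $|y|\le\log^2n$,*
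$$R(z+\eta y)-R(z)=\eta\{A(z)(y+\eta b(z)y^2)+\rho(z,y)\},\qquad \rho(z,y)=O_*(s), \tag{4.9}$$
$$A(z)=\vartheta_0q(z)+O_*(T^{-1/2}),\qquad A(z)-A(z')=O_*\Big(|z-z'|+\sqrt{(|z-z'|+\eta)/T}\Big). \tag{4.10}$$

*Proof.* Use Lemma 4.2 and the independence of $Z_0$ and $W$. They give
$$P(V_1\le z)=EF\big(z-\eta G_1-\tfrac12\eta^2\{b(z)+\kappa(z)S_1\}\big)+O_*(\eta^3)=F(z)+\eta^2F_2(z)+O_*(\eta^3),$$
with $F_2\in C^1$. The increment of this distribution function from $z$ to $z+\eta y$ is therefore $\eta q(z)(y+\eta b(z)y^2)+O_*(\eta^3)$.

For $z$ and $z+\eta y$ on a grid of mesh $\eta^3$, apply (4.6) in the pilot sample to the indicator that $V_1$ lies between them. Use the interval $J_z=[z-\eta\log^3n,z+\eta\log^3n]$. This gives (4.9) with $A(z)=\vartheta(J_z)q(z)$.

Extend $A$ as a step function. Monotonicity of $R$ extends (4.9) off the grid. Finally, (4.10) follows from (4.7) with $\vartheta_0=\vartheta(\mathcal K)$. □

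Summing (4.9) over steps of length $\eta$ gives
$$R(z')-R(z)=\vartheta_0\{F(z')-F(z)\}+O_*(T^{-1/2}). \tag{4.11}$$
For $|z-z'|=O_*(h)$ it also gives $R(z')-R(z)=A(z)(z'-z)+O_*(h^2)$. Hence the bins $\mathcal B_k=\{z:(k-1)h<R(z)\le kh\}$ in $\mathcal K$ are intervals $[z_{k-1},z_k)$, and
$$|\mathcal B_k|=h/A(z_k)+O_*(h^2),\qquad A=A(z_k)+O_*(h)\ \text{ within }O_*(h)\text{ of }z_k. \tag{4.12}$$

A positive recurrent scalar diffusion converges to equilibrium in total variation [13, V.54]. The pilot and main samples are separated by the time $n_0\Delta\to\infty$. So their joint law is within $o(1)$, in total variation, of the product of their laws. We may thus treat $R$ as deterministic, satisfying (4.9)–(4.12) with $\vartheta_0\to1$, while the main sample is stationary.

**Lemma 4.5.** *Let $\Theta(z)=\eta^{-1}E\sum_j\partial_j\Phi(G)R(z+\eta G_j)$. For $z,z'\in\mathcal K$,*
$$\eta^{-3}E_z\Phi\big(R(V_1),\dots,R(V_L)\big)=\eta\kappa(z)A^3(z)+A^2(z)\Theta(z)+O_*(\eta h),$$
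$$\Theta(z)=O_*(s),\qquad \int_z^{z'}\Theta=O_*(\eta s).$$

*Proof.* By (4.9), the variable whose mean we need equals
$$A^3(z)\,\Phi\big((\xi_j+\eta b(z)\xi_j^2)_j\big)+A^2(z)\sum_j\partial_j\Phi(\xi)\rho(z,\xi_j)+O_*(s^2+\eta s).$$
The remainder is $O_*(\eta h)$. We have $\sum\partial_j\Phi=\sum j\,\partial_j\Phi=0$, and odd Gaussian moments vanish. So Lemma 4.2(ii) and (2.3) show that the first term has mean $\eta\kappa(z)A^3(z)+O_*(\eta^2)$.

In the second term, Lemma 4.2(iii) replaces $\xi$ by $G$ at a cost $O_*(\eta s)$. Since $\mathsf Q(\Phi)=0$,
$$E\sum_j\partial_j\Phi(G)\rho(z,G_j)=\Theta(z).$$
This proves the first two claims.

A primitive of $\Theta$ is $\eta^{-1}E\sum_j\partial_j\Phi(G)\int_z^{z+\eta G_j}R$. Insert (4.9). The terms in $G_j$ and $G_j^3$ vanish by parity, and the term in $G_j^2$ vanishes because $\mathsf Q(\Phi)=0$. What remains is $O_*(\eta s)$. □

Let $N$ be the size of the main sample and $N_k$ the number of its indices with $V_i\in\mathcal B_k$. Write $\Phi_i=\eta^{-3}\Phi(U_{i+1},\dots,U_{i+L})$, and put
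$$m_k=\frac1{N\eta}\sum_i1_{\mathcal B_k}(V_i)\{\Phi_i-E[\Phi_i\mid\mathcal F_{i\Delta}]\},\qquad e_k=\frac1{N\eta}\sum_i1_{\mathcal B_k}(V_i)(A^2\Theta)(Z_{i\Delta}).$$
Define $m_k'$ like $m_k$, with $\Phi_i'=\Phi'(V_{i+1},V_{i+2})$ in place of $\Phi_i$.

**Lemma 4.6.** *There are $c_n,c_n'\to1$ in probability such that the following hold with probability tending to one, for all bins and all unions $I$ of consecutive bins in $\mathcal K$:*
$$N_k/N=h\{1/c_n'+O_*(T^{-1/2})\},\qquad \hat A_k=A(z_k)+O_*(h), \tag{4.13}$$
$$\Big|\sum_Im_k\Big|+\Big|\sum_Im_k'\Big|=O_*\big(\sqrt{|I|/T}\big),\qquad \sum_Ie_k=O_*(s+h|I|), \tag{4.14}$$
$$h\{\hat\kappa_k-\kappa(z_k)\}=\frac{c_n(m_k+e_k)}{q^3(z_k)}+O_*(hr_n),\qquad h\{\hat b_k-b(z_k)\}=c_n'm_k'+O_*(hr_n). \tag{4.15}$$

*Proof.* Apply (4.6) to $1_{\mathcal B_k}(V_i)$, with $|J|\asymp h$. With (4.7), (4.10) and (4.12), this gives the first part of (4.13). Here $c_n'=\vartheta_0/\vartheta(\mathcal K)$, with $\vartheta$ now computed in the main sample. For the second part, apply (4.6) to
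$$1_{\mathcal B_k}(V_i)\{\tfrac32(U_{i+2}-U_{i+1})^2/\Delta-A^2(z_k)\}.$$
This variable is $O_*(1)$, and its mean is $O_*(h^2)$ by (4.9), (4.12) and Lemma 4.2.

Split the sum defining $\sum_Im_k$ according to $i$ modulo $L$. Apart from the factor $1/(N\eta)$, each part is a martingale with increments $O_*(1)$. By (4.13), its predictable variation is $O_*(N|I|)$. Freedman's inequality [5] says that, for increments bounded by $c$, a deviation $t$ with predictable variation at most $w$ has probability at most $2e^{-t^2/(2w+2ct)}$. This gives the bound for $m_k$, and the same argument applies to $m_k'$.

In $\sum_Ie_k$, replace $1_I(V_i)$ by $1_I(Z_{i\Delta})$. This affects $O_*(N\eta)$ indices and so costs $O_*(s)$. Cut $I$ into intervals $J$ of length between $\eta$ and $2\eta$, with midpoints $z_J$. By (4.6) and (4.10),
$$\frac1N\sum_i(1_JA^2\Theta)(Z_{i\Delta})=c_J\int_J\Theta+O_*\big(\eta s(s+\eta)\big),\qquad c_J=\vartheta(J)(A^2q)(z_J).$$
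Neighbouring coefficients $c_J$ differ by $O_*(s+\eta)$, and the partial sums of $\int_J\Theta$ are $O_*(\eta s)$. Summation by parts gives
$$\sum_Ie_k=O_*\big(s+|I|\,s(s+\eta)/\eta\big)=O_*(s+h|I|).$$

Finally, Lemma 4.5, (4.12) and (4.13) give
$$\hat\kappa_k=\kappa(z_k)+O_*(h)+\frac{N(m_k+e_k)}{N_k\hat A_k^3}.$$
Here $m_k+e_k=O_*(\sqrt{h/T})$. Also $hN/(N_k\hat A_k^3)=c_nq^{-3}(z_k)+O_*(T^{-1/2})$, with $c_n=c_n'/\vartheta_0^3$. This proves the first part of (4.15). The second follows in the same way from Lemma 4.2(iii). □

**Lemma 4.7.** *Let $H=1$, or let $H$ be as in (A3). Let $w_k$ be pilot-measurable weights that vanish outside a union of consecutive bins in $\mathcal K$ of length $O(H)$. Suppose that their supremum and total variation are bounded, and that $(h/H)\sum w_k^2\to w_*^2$. Then, for constants $c,c'$,*
$$\sqrt{T/H}\sum_khw_k\big[c\{\hat\kappa_k-\kappa(z_k)\}+c'\{\hat b_k-b(z_k)\}\big]\xrightarrow{D}N\big(0,\,w_*^2\,\tau^2(c\Phi+c'\Phi')\big).$$

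*Proof.* Use (4.15). By (4.14) and summation by parts, the $e_k$ and the remainders contribute $O_*(s+Hr_n)=o(\sqrt{H/T})$. Each of the two remaining sums has $L^2$ norm $O(\sqrt{H/T})$, so we may replace $c_n$ and $c_n'$ by 1. With $w=w_k$ on $\mathcal B_k$, we are left with
$$\frac1{N\eta}\sum_iw(V_i)\,\Xi_i ,$$
where $\Xi_i$ is $\mathcal F_{(i+L)\Delta}$-measurable and centred given $\mathcal F_{i\Delta}$.

Put $\Xi_i^0=(c\Phi+c'\Phi')(G_{i+1},\dots,G_{i+L})$. By Lemmas 4.2 and 4.4, $E[(\Xi_i-\Xi_i^0)^2\mid\mathcal F_{i\Delta}]\to0$ uniformly. The weighted differences are uncorrelated at lags $L$ and beyond. We may therefore replace $\Xi_i$ by $\Xi_i^0$.

Write $\Xi_i^0=\sum_{l=1}^Ld_{i,l}$, where $d_{i,l}$ is the increment of its conditional expectation from time $(i+l-1)\Delta$ to time $(i+l)\Delta$. Collect the terms with $i+l=j$. Bounded variation gives $E\{w(V_{j-l})-w(V_{j-L})\}^2=O_*(\eta)=o(H)$. Up to $o_P(\sqrt{NH})$, the sum thus equals the martingale
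$$\sum_jw(V_{j-L})\,d_j,\qquad d_j=\sum_ld_{j-l,l}.$$

The $d_j$ are stationary martingale differences with all moments and with variance $\tau^2=\tau^2(c\Phi+c'\Phi')$. Each is a function of the Brownian increments on $[(j-L)\Delta,j\Delta]$. By (4.13), the predictable variation is
$$\tau^2\sum_kw_k^2N_k+o_P(NH)=NH\{\tau^2w_*^2+o_P(1)\}.$$
The fourth moments sum to $O(NH)=o((NH)^2)$. The martingale central limit theorem [10, Corollary 3.1] and $N\Delta\sim T$ complete the proof. □

For the lower bound, fix $v$ and an integer $M$, and let $n'=M\lceil n/M\rceil$. The readings are functions of the variables
$$V_i^\theta=f_\theta^{-1}\Big(\Delta^{-1}\int_{(i-1)\Delta}^{i\Delta}f_\theta(Z_t)\,dt\Big).$$
Following [9], we enlarge the data to $(V_i^\theta)_{i\le n'}$ together with $Z_0,Z_{M\Delta},\dots,Z_{n'\Delta}$.

**Lemma 4.8.** *Assume (A1), (A2) and (A4). For large $n$, the density of the enlarged data is absolutely continuous in $\theta$. Its Fisher information satisfies*
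$$\limsup_{n\to\infty}\sup_{|\theta|\le1}\frac{I_n(\theta)}T\le J_M\int v^2q,\qquad\text{where }\lim_{M\to\infty}J_M=\tau_*^{-2}.$$

*Proof. Step 1: the score of a block.* Start at $z$. The path $\omega(t)=(Z_{t\Delta}-z)/\eta$, $t\le M$, has the density $\mathcal E$ of (4.5), with $L$ replaced by $M$. In this proof $G_j$ and $S_j$ are functionals of $\omega$.

Let $\varphi_j(t)=6(t-j+1)(j-t)$ on $[j-1,j]$, and zero elsewhere. Write
$$\omega=\omega^\perp+\sum_ju_j\varphi_j,\qquad u_j=G_j-\tfrac12\{\omega(j-1)+\omega(j)\}.$$
Under Wiener measure the $u_j$ are independent $N(0,\frac1{12})$ variables, independent of $\omega^\perp$.

For fixed $\omega^\perp$, the map $u_j\mapsto\xi_j=(V_j^\theta-z)/\eta$ is an increasing diffeomorphism of $\mathbb R$. So $(\xi,\omega^\perp)$ has a positive density $p_\theta$ with respect to Lebesgue measure times the Wiener law of $\omega^\perp$. It is $C^1$ in $\theta$, with score
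$$\ell=\sum_j\big\{a_j(12u_j-\partial_{u_j}\log\mathcal E)-\partial_{u_j}a_j\big\},\qquad a_j=\frac{\partial_\theta\xi_j}{\partial_{u_j}\xi_j}.$$

Differentiating the definition of $V=V_j^\theta$ gives
$$a_j=\frac{\int_{j-1}^j\int_V^{z+\eta\omega(t)}f_\theta'(y)\{\Upsilon(y)-\Upsilon(V)\}\,dy\,dt}{\eta\int f_\theta'(z+\eta\omega)\,\varphi_j\,dt}. \tag{4.16}$$
Since $\int_{j-1}^j\{f_\theta(z+\eta\omega)-f_\theta(V)\}dt=0$, the $u_j$-derivative of the numerator is
$$\eta\int f_\theta'(z+\eta\omega)\{\Upsilon(z+\eta\omega)-\Upsilon(V)\}\varphi_j\,dt .$$

By (A4), $f_\theta'(y)/f_\theta'(y')\le e^{C|y-y'|}$. Hence $|a_j|+|\partial_{u_j}a_j|\le C\eta e^{C\|\omega\|_\infty}$. Both terms vanish unless the path meets the support of $v$, and in that case $|z|\le C+\eta\|\omega\|_\infty$. Using (A4) in (4.5), we obtain, uniformly in $z$ and $\theta$,
$$\eta^{-2}\ell^2\mathcal E\le C\exp\big(C\|\omega\|_\infty+C\Delta\|\omega\|_\infty^2\big). \tag{4.17}$$
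For small $\Delta$, the right side is dominated by a fixed Wiener-integrable function.

The score is a divergence, so it is centred. By Fubini's theorem, the marginal density of $(\xi,\omega(M))$ is absolutely continuous in $\theta$, with score $E[\ell\mid\xi,\omega(M)]$. Let $i_n(z,\theta)\le C\Delta$ be its information. The blocks form a Markov chain, and the law of their starting points does not depend on $\theta$. Therefore
$$I_n(\theta)=\frac{n'}M\int i_n(z,\theta)q(z)\,dz. \tag{4.18}$$

*Step 2: the limit $\Delta\to0$.* Fix $z$ and any sequence $\theta_n$. For fixed $\omega^\perp$, locally uniformly in $u$, we have $\xi_j\to G_j$, $\partial_{u_j}\xi_j\to1$ and $\mathcal E\to1$. By (4.16), we also have
$$\ell/\eta\to v(z)\ell_0,\qquad \ell_0=\tfrac12\sum_j(12u_jS_j-\partial_{u_j}S_j).$$

Thus $p_{\theta_n}$ and $\ell/\eta$ converge pointwise as functions of $(\xi,\omega^\perp)$. By (4.17), $E(\ell/\eta)^2$ converges too. Scheffé's lemma then gives $L^1$ convergence of $p_{\theta_n}(\ell/\eta)^k$ for $k=0,2$, and hence for $k=1$.

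These convergences persist when we integrate out everything except $(\xi,\omega(M))$. Call the resulting functions $\bar p_0,\bar p_1,\bar p_2$. Since $\bar p_1^2/\bar p_0\le\bar p_2$, generalized dominated convergence yields
$$i_n(z,\theta_n)/\Delta\to MJ_M\,v^2(z),\qquad MJ_M:=E\big(E[\ell_0\mid G,\omega(M)]\big)^2,$$
with the expectation taken under Wiener measure. With (4.18), this proves the asserted inequality.

*Step 3: the constant.* Let $x_j=\omega(j)-\omega(j-1)$. Then $E[S_j\mid x_j,u_j]=x_j^2/12+u_j^2/5+1/15$. Conditioning on all the $x_j$ and $u_j$ therefore turns $\ell_0$ into
$$\tfrac12\sum_j\big({:}u_jx_j^2{:}+\tfrac{12}5\,{:}u_j^3{:}+2u_j\big),$$
where colons denote Wick products.

Observing $(G,\omega(M))$ is equivalent to observing the integrals against $d\omega$ of the $M+1$ hat functions on $[0,M]$. So $t\mapsto E[\omega(t)\mid G,\omega(M)]$ has a continuous, piecewise linear derivative. The covariance matrix of its node values $\alpha_0,\dots,\alpha_M$ is the inverse of the Gram matrix of the hat functions. In the notation of (4.3), the conditional means of $x_j$ and $u_j$ are $\bar\alpha_j$ and $-\delta_j/12$.

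The conditional expectation of a Wick product is the Wick product of the conditional expectations [11, Chapter 4]. Using (4.3), we get
$$E[\ell_0\mid G,\omega(M)]=\frac1{360}\sum_{j=1}^M{:}\delta_j^3{:}-\frac1{72}\big({:}\alpha_M^3{:}-{:}\alpha_0^3{:}\big)-\frac1{12}(\alpha_M-\alpha_0).$$

The Gram matrix is tridiagonal. Its off-diagonal entries are $\frac16$ and its diagonal entries are $\frac23$, except for $\frac13$ at the two ends. A Neumann series shows that the entries of its inverse are $O(2^{-|j-k|})$. It also shows that they converge, away from the ends, to the entries $\sqrt3\,\lambda^{|j-k|}$ of the doubly infinite inverse.

Hence the boundary terms have bounded variance, and $\operatorname{Cov}(\delta_j,\delta_{j+l})\to P_l$ away from the ends. By (4.4),
$$J_M\to\frac6{360^2}\sum_lP_l^3=\frac{3\sqrt3-5}{100}=\tau_*^{-2}.\qquad\square$$

**The proof of Theorem 2.2.** Let $\Lambda(z)=\int_{z_*}^z\kappa=\log\{\sigma(f(z))/\sigma(x_0)\}$. By (4.10), (4.12) and (4.13),
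$$h/\hat A_j=|\mathcal B_j|\{1+O_*(h)\},\qquad 1/\hat A_j=1/\{\vartheta_0q(z_j)\}+O_*(T^{-1/2}).$$
Lemma 4.6 gives $\hat\kappa_j-\kappa(z_j)=O_*((Th)^{-1/2})$. Therefore
$$\log\hat\sigma_k-\Lambda(z_k)=\frac1{\vartheta_0}\sum_{k(x_0)<j\le k}\frac{h\{\hat\kappa_j-\kappa(z_j)\}}{q(z_j)}+O_*(r_n). \tag{4.19}$$
By (4.14), (4.15) and summation by parts, this is $O_*(T^{-1/2})$, uniformly in both endpoints.

Since $d(x)=\int_{z_*}^{z^*}e^\Lambda$, linearizing the exponential gives
$$\hat d(x)-d(x)=\sum_{k(x_0)<k\le k(x)}|\mathcal B_k|\,e^{\Lambda(z_k)}\{\log\hat\sigma_k-\Lambda(z_k)\}+O_*(h). \tag{4.20}$$
These two formulas prove (i).

For (ii), apply Lemma 4.7 to (4.19), with $H=1$ and $w_j=1/q(z_j)$. By (4.12), $w_*^2=\int_{z_*}^{z^*}dz/q=\Sigma_1$. Next insert (4.19) into (4.20) and exchange the sums. The resulting weights have bounded variation and equal
$$\frac{x-f(z_j)}{\sigma(x_0)q(z_j)}+O_*(h).$$
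For these, $w_*^2=\Sigma_2$. □

**The proof of Theorem 2.4.** We have $b+\kappa/2=(\mu/\sigma)\circ f$. Put $\phi=(\mu/\sigma)\circ f\circ F^{-1}$, which is of class $C^\beta$. Replace $\hat b_k,\hat\kappa_k$ by $b(z_k),\kappa(z_k)$ in the sum in (2.5). By (4.11), the result is
$$\int K(t)\,\phi\big(F(z^*)+Ht/\vartheta_0\big)\,dt+O_*(T^{-1/2})=\frac{\mu(x)}{\sigma(x)}+O(H^\beta)+O_*(T^{-1/2}).$$

For the remaining part, use Lemma 4.7 with $(c,c')=(\frac12,1)$. The weight $w_k$ is the mean of $K((u-F_n(x))/H)$ over $((k-1)h,kh]$, so $w_*^2=\int K^2$. Finally, $\hat\sigma(x)=\sigma(x)/\sigma(x_0)+O_P(T^{-1/2})$, and $O_*(T^{-1/2})=o((TH)^{-1/2})$. Both claims follow. □

**The proof of Theorem 2.5.** Direct differentiation gives $\psi_m'(0)=\int_{z_*}^{z^*}v\,w^{(m)}$, where $w^{(1)}=1$ and $w^{(2)}=(x-f)/\sigma(x_0)$. Put $\mathcal I_v=\tau_*^{-2}\int v^2q$. By the Cauchy–Schwarz inequality and the density of $C_c^\infty$,
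$$\sup_v\frac{\psi_m'(0)^2}{\mathcal I_v}=\tau_*^2\int_{z_*}^{z^*}\frac{(w^{(m)})^2}{q}=\tau_*^2\Sigma_m. \tag{4.21}$$

(i) Take a smooth prior density $\varpi$ on $[-c/\sqrt T,c/\sqrt T]$ that vanishes at the endpoints and has information $I(\varpi)=O(T/c^2)$. The van Trees inequality [6], applied to the enlarged data, states that
$$\int E_\theta(\hat\psi-\psi_m(\theta))^2\,\varpi\,d\theta\ge\frac{(\int\psi_m'\varpi)^2}{\int I_n\varpi+I(\varpi)} .$$
Use Lemma 4.8 and let $n$, $c$ and $M$ tend to infinity, in this order. Then apply (4.21).

(ii) Let the limit law $\Pi$ have finite variance $\Sigma$. Under $\theta=t/\sqrt T$, $t>0$, the law of $\sqrt T(\hat\psi-\psi_m(0))$ tends to $\Pi_t$, the translate of $\Pi$ by $t\psi_m'(0)$.

The Hellinger distance between the laws of the enlarged data at $0$ and at $\theta$ is at most $\frac12\int_0^\theta\sqrt{I_n}$. This distance does not increase under measurable maps, and it is weakly lower semicontinuous. Lemma 4.8, with $M\to\infty$, therefore gives
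$$\|\sqrt{d\Pi_t}-\sqrt{d\Pi}\|_2\le\tfrac t2\sqrt{\mathcal I_v}.$$
Applying the Cauchy–Schwarz inequality to the difference of the two means, we get
$$t\,|\psi_m'(0)|\le\tfrac t2\sqrt{\mathcal I_v}\Big(\sqrt\Sigma+\sqrt{\Sigma+t^2\psi_m'(0)^2}\Big).$$
Let $t\to0$ and use (4.21).

(iii) The process $Z$ is the same for every $\theta$. The constants in Lemmas 4.2–4.7 depend on $f_\theta$ only through local bounds on $f_\theta'$, $1/f_\theta'$, $f_\theta''$ and $f_\theta'''$. These bounds are uniform in $|\theta|\le1$. The proof of Theorem 2.2 therefore applies along $\theta=t/\sqrt T$, with centring $\psi_m(\theta)$ and the same limits. This is regularity. Now (ii) gives $\tau^2(\Phi)\ge\tau_*^2$ for every admissible $\Phi$, and Lemma 4.1 shows that the infimum equals $\tau_*^2$. □
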